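\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Pp}{\mathbb{P}_{\pi}}

\title{A One-step Proof of Xue's Theorems on Barrier-like Conditions
for Safety and Reach-avoid Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xue established three barrier-like conditions for bounding
infinite-horizon probabilities of stochastic discrete-time systems from
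below. The first is necessary and sufficient for safety. The second is
necessary and sufficient for reach-avoid when the system almost surely
reaches the target or leaves the safe set. The third, a discounted
condition, is sufficient for reach-avoid without that assumption, and is
necessary when the threshold lies strictly below the true probability. In
the last two, the barrier function is bounded on the safe set. We give a
simpler proof of all three theorems under their original hypotheses. The
value functions that prove necessity also prove sufficiency, because a
single step of the dynamics shows that every discounted lower certificate
that is bounded above lies below every nonnegative upper certificate. The
proof uses no induction on the horizon, no martingale and no fixed-point
theorem.
\end{abstract}

\section{Introduction}

A barrier certificate reduces a statement about infinite trajectories to
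inequalities about one transition. Two questions arise for any such set of
inequalities: whether a solution guarantees the desired probability bound
(sufficiency), and whether a true bound always admits a solution
(necessity). For discrete-time systems with i.i.d.\ disturbances, Xue
\cite{xue} answered both in three theorems. One concerns safety. The other
two concern reach-avoid, assuming respectively almost sure exit and, for
necessity, a strict margin. They are restated below as
Theorems~\ref{t1}--\ref{t3}, with the same numbers as in \cite{xue}.

Necessity is the easy direction: a value function satisfies a Bellman
equation and is therefore a certificate. Most of the work in \cite{xue}
goes into sufficiency, where the barrier inequality is propagated through
$k$ steps and a remainder is controlled as $k\to\infty$.

This paper shows that the propagation can be omitted. Let $V$ be a hitting
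probability and $V_\gamma$ its version with discount $\gamma<1$. The
necessity argument shows that $V$ is a nonnegative upper certificate, that
$V_\gamma$ is a bounded discounted lower certificate, and that
$V_\gamma\to V$ as $\gamma\uparrow1$. Now let $a$ be any discounted lower
certificate that is bounded above, and $b$ any nonnegative upper
certificate. One step of the dynamics shows that $s=\sup\max\{a-b,0\}$
satisfies $s\le\gamma s$, so $a\le b$. Substituting the value functions
gives
\[
a\le V
\qquad\text{and}\qquad
V=\lim_{\gamma\uparrow1}V_\gamma\le b .
\]
Thus the necessity proof for each kind of certificate yields the
sufficiency of the other kind. This settles Theorems~\ref{t1}
and~\ref{t3}. Theorem~\ref{t2} follows from Theorem~\ref{t1} by an affine
substitution.

\section*{Related Work}

We know three earlier routes to sufficiency.

The first is iteration. It is the textbook proof that a hitting probability
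is the least nonnegative solution of its first-step equations
\cite[Theorem~1.3.2]{norris}, and it is the route of \cite{xue}. There the
three theorems rest on three lemmas and four propositions, and the proofs
include three inductions on the horizon.

The second uses martingales \cite{kushner,prajna,yu}. One stops the
process, verifies that the certificate becomes a supermartingale or
submartingale along it, and applies Ville's inequality or optional
stopping.

The third is order-theoretic and is the closest to this paper. Takisaka,
Oyabu, Urabe and Hasuo \cite[Proposition~4.2, Corollary~4.3]{takisaka}
proved nonnegative upper certificates sound and complete for probabilistic
programs, which is Theorem~\ref{t1} in their setting. They treat the
reachability probability as a least fixed point, using Kleene's theorem and
a computation of the iterates. A streamlined version without nondeterminism
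appears in \cite{abate}. Discounted lower certificates are the
$\gamma$-scaled submartingales of Urabe, Hara and Hasuo \cite{urabe}. Their
soundness is derived in \cite[Section~6]{takisaka} from the least
fixed-point characterization together with uniqueness of the discounted
fixed point. Kura, Unno and Tsukada \cite{kura} give a general account of
lower bounds through uniqueness of fixed points.

Each route relates the certificate or the Bellman operator to the first $k$
steps of the process and then lets $k\to\infty$, either explicitly or
inside a quoted theorem. Each also needs the content of
Lemma~\ref{value} below to obtain the three necessity statements. Our proof
keeps that lemma and replaces the whole $k$-step argument by the one
displayed line of Lemma~\ref{compare}. In particular, it reverses the order
of \cite{takisaka}: the undiscounted statement is deduced from a discounted
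one. The ingredients are classical. Lemma~\ref{value} is first-step
analysis, the estimate $s\le\gamma s$ is the contraction argument of
discounted dynamic programming \cite{blackwell}, and sending the discount
to one is standard in dynamic programming and potential theory. Our
contribution is only their arrangement into this proof, which we have not
seen elsewhere.

Later work compares the conditions of \cite{xue} with other certificates
\cite{cao}. Under additional regularity assumptions, it extends necessity
to compact initial sets \cite{xueong} and to continuous certificates
\cite{xuecont}. We do not reprove these extensions.

Section~\ref{pre} fixes the setting. Section~\ref{safe} proves the two
lemmas and the safety theorem, and Section~\ref{ra} proves the reach-avoid
theorems. Section~\ref{ex} shows by examples why the hypotheses are needed,
and Section~\ref{con} concludes.

\section{Preliminaries}\label{pre}

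We write $\N=\{0,1,\dots\}$ and denote the indicator of a set $A$ by $1_A$.
Inequalities between functions are pointwise, and ``off $D$'' means on
$\R^n\setminus D$.

\subsection{Problem Statement}

The system is
\begin{equation}\label{sys}
x(l+1)=f(x(l),\theta(l)),\qquad l\in\N,
\end{equation}
with states in $\R^n$ and i.i.d.\ disturbances of law $\mathbb{P}_\theta$
on $\Theta\subseteq\R^m$. The disturbance signal
$\pi=(\theta(0),\theta(1),\dots)$ has the product law $\Pp$, and
$\phi^x_\pi(\cdot)$ is the trajectory of \eqref{sys} that it generates from
$x$. A safe set $\X\subseteq\R^n$ and a target set $\X_r\subseteq\X$ are
given. We take $f$, $\X$ and $\X_r$ to be Borel measurable; measurability
is implicit in \cite{xue}.

\begin{definition}[Safety verification]
For $x_0\in\R^n$ and $\epsilon_1\in[0,1]$, the task is to certify
$\Pp(S_{x_0})\ge\epsilon_1$, where
\[
S_x=\{\pi\mid \phi^x_\pi(k)\in\X\text{ for all }k\in\N\}.
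\]
\end{definition}

\begin{definition}[Reach-avoid verification]
For $x_0\in\X\setminus\X_r$ and $\epsilon_2\in[0,1]$, the task is to
certify $\Pp(RA_{x_0})\ge\epsilon_2$, where
\[
RA_x=\{\pi\mid\text{for some }k\in\N,\ \phi^x_\pi(k)\in\X_r
\text{ and }\phi^x_\pi(j)\in\X\text{ for all }j\le k\}.
\]
\end{definition}

For a function $u:\R^n\to\R$ that is bounded above or bounded below, put
\[
Pu(x):=\mathbb{E}_\theta[u(f(x,\theta))]\in[-\infty,\infty].
\]
A constraint involving $Pu(x)$ presupposes that this integrand is
measurable in $\theta$. No other regularity is required of a barrier
function. The operator $P$ is monotone, and $P(u+c)=Pu+c$ for constants
$c$.

\section{Safety Verification}\label{safe}

One family of value functions serves all three theorems. Given disjoint
Borel sets $D,T\subseteq\R^n$, let
\[
\sigma(x,\pi):=\inf\{k\in\N\mid \phi^x_\pi(k)\in T\text{ and }
\phi^x_\pi(j)\in D\text{ for all }j<k\},
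\]
where $\inf\emptyset=\infty$. For $\gamma\in(0,1]$, with the convention
$\gamma^\infty:=0$ also when $\gamma=1$, define
\[
V_\gamma(x):=\mathbb{E}_\pi\big[\gamma^{\sigma(x,\pi)}\big],
\qquad
V(x):=V_1(x)=\Pp(\sigma(x,\pi)<\infty).
\]
These functions take values in $[0,1]$. They are Borel by Tonelli's
theorem, since $\sigma$ is Borel in $(x,\pi)$.

\begin{lemma}\label{value}
For every $\gamma\in(0,1]$,
\[
V_\gamma=\gamma PV_\gamma\ \text{ on }D,
\qquad
V_\gamma=1_T\ \text{ off }D.
\]
Moreover, $V_\gamma\to V$ pointwise as $\gamma\uparrow1$.
\end{lemma}

\begin{proof}
For $x\in D$, split the signal as $\pi=(\theta,\pi')$. Then
$\sigma(x,\pi)=1+\sigma(f(x,\theta),\pi')$, and integrating $\gamma^\sigma$
over $\pi'$ and then over $\theta$ gives the first identity. For
$x\notin D$, the time $\sigma$ is $0$ if $x\in T$ and $\infty$ otherwise.
The limit follows by bounded convergence.
\end{proof}

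The second lemma does not refer to trajectories.

\begin{lemma}\label{compare}
Let $\gamma\in(0,1)$, and let $a,b:\R^n\to\R$ with $a$ bounded above and
$b\ge0$. Suppose that
\[
a\le\gamma Pa\ \text{ and }\ Pb\le b\ \text{ on }D,
\qquad
a\le b\ \text{ off }D.
\]
Then $a\le b$ on $\R^n$.
\end{lemma}

\begin{proof}
The number $s:=\sup_x\max\{a(x)-b(x),0\}$ is finite, and $a\le b+s$. Hence,
on $D$,
\[
a\le\gamma Pa\le\gamma(Pb+s)\le\gamma(b+s)\le b+\gamma s .
\]
The bound $a\le b+\gamma s$ also holds off $D$. Thus $s\le\gamma s$, and
$s=0$.
\end{proof}

\begin{theorem}\label{t1}
Let $\epsilon_1\in[0,1]$. The constraints
\begin{equation}\label{c1}
\begin{cases}
v(x_0)\le1-\epsilon_1,\\
v\ge Pv&\text{on }\X,\\
v\ge1&\text{on }\R^n\setminus\X,\\
v\ge0&\text{on }\R^n
\end{cases}
\end{equation}
have a solution $v:\R^n\to\R$ if and only if $\Pp(S_{x_0})\ge\epsilon_1$.
\end{theorem}

\begin{proof}
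Take $D=\X$ and $T=\R^n\setminus\X$, so that $V(x)=1-\Pp(S_x)$.

1) \emph{Only if.} Let $v$ satisfy the last three constraints. By
Lemma~\ref{value}, the pair $(a,b)=(V_\gamma,v)$ meets the hypotheses of
Lemma~\ref{compare} for every $\gamma\in(0,1)$. So $V_\gamma\le v$, and
letting $\gamma\uparrow1$ gives
\begin{equation}\label{pointwise}
1-\Pp(S_x)\le v(x)\qquad\text{for all }x\in\R^n.
\end{equation}
The first constraint now yields $\Pp(S_{x_0})\ge\epsilon_1$.

2) \emph{If.} By Lemma~\ref{value}, $v=V$ solves \eqref{c1}.
\end{proof}

\section{Reach-avoid Verification}\label{ra}

Throughout this section, $D=\X\setminus\X_r$ and $T=\X_r$. Considering the
first visit to $\X_r$ shows that $RA_x=\{\pi\mid\sigma(x,\pi)<\infty\}$.
Hence $V(x)=\Pp(RA_x)$.

\subsection{Reach-avoid Verification I}

Let $q(x):=\Pp(\phi^x_\pi(k)\in D\text{ for all }k\in\N)$. This is the
safety probability when $D$ is regarded as the safe set.

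\begin{assumption}\label{a1}
$q(x)=0$ for every $x\in\X\setminus\X_r$.
\end{assumption}

\begin{theorem}\label{t2}
Let $\epsilon_2\in[0,1]$, and let Assumption~\ref{a1} hold. The constraints
\begin{equation}\label{c2}
\begin{cases}
v(x_0)\ge\epsilon_2,\\
v\le Pv&\text{on }\X\setminus\X_r,\\
v\le1&\text{on }\X_r,\\
v\le0&\text{on }\R^n\setminus\X
\end{cases}
\end{equation}
have a solution $v:\R^n\to\R$ that is bounded on $\X$ if and only if
$\Pp(RA_{x_0})\ge\epsilon_2$.
\end{theorem}

\begin{proof}
1) \emph{Only if.} Since $v$ is bounded on $\X$ and nonpositive elsewhere,
there is $M>0$ with $v\le M$ on $\R^n$. Put
\[
b:=1+\frac{V-v}{M}\ \ge\ 0 .
\]
Off $D$ we have $v\le1_T=V$, so $b\ge1$. On $D$ we have $PV=V$ and
$v\le Pv\le M$, so $Pb\le b$. Thus \eqref{pointwise} applies to $b$ with
safe set $D$, and gives $b(x_0)\ge1-q(x_0)=1$. This means
$V(x_0)\ge v(x_0)\ge\epsilon_2$.

2) \emph{If.} By Lemma~\ref{value}, $v=V$ is a bounded solution of
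\eqref{c2}.
\end{proof}

\begin{remark}
Only $q(x_0)=0$ was used. Also, in Theorems~\ref{t1} and~\ref{t2} the
witness $V$ does not depend on $x_0$. Both theorems therefore remain true
when the first constraint and the probability bound are imposed on a whole
set of initial states.
\end{remark}

\begin{remark}\label{upper}
With the present $D$ and $T$, the proof of Theorem~\ref{t1} shows, without
Assumption~\ref{a1}, that $\Pp(RA_{x_0})\le\epsilon$ if and only if some
$v:\R^n\to[0,\infty)$ satisfies $v(x_0)\le\epsilon$, $v\ge Pv$ on $D$ and
$v\ge1$ on $\X_r$. This is the side result \cite[Proposition~3]{xue} with
one correction. The statement there does not require $v\ge0$ on $D$, and
Example~\ref{e1} shows that it fails in that form. The three theorems are
unaffected.
\end{remark}

\subsection{Reach-avoid Verification II}

We now drop Assumption~\ref{a1}. The following assumption is needed only
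for necessity.

\begin{assumption}\label{a2}
$\Pp(RA_{x_0})>\epsilon_2$.
\end{assumption}

\begin{theorem}\label{t3}
Let $\epsilon_2\in[0,1)$. If, for some $\gamma\in(0,1)$, the constraints
\begin{equation}\label{c3}
\begin{cases}
v(x_0)\ge\epsilon_2,\\
v\le\gamma Pv&\text{on }\X\setminus\X_r,\\
v\le1&\text{on }\X_r,\\
v\le0&\text{on }\R^n\setminus\X
\end{cases}
\end{equation}
have a solution $v:\R^n\to\R$ that is bounded on $\X$, then
$\Pp(RA_{x_0})\ge\epsilon_2$. Conversely, such $\gamma$ and $v$ exist under
Assumption~\ref{a2}.
\end{theorem}

\begin{proof}
1) The function $v$ is bounded above on $\R^n$. By Lemma~\ref{value},
$PV=V$ on $D$ and $v\le1_T=V$ off $D$. Lemma~\ref{compare} with
$(a,b)=(v,V)$ gives $V(x_0)\ge v(x_0)\ge\epsilon_2$.

2) If $V(x_0)>\epsilon_2$, Lemma~\ref{value} provides $\gamma\in(0,1)$ with
$V_\gamma(x_0)\ge\epsilon_2$, and shows that $v=V_\gamma$ is a bounded
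solution of \eqref{c3}.
\end{proof}

This completes the proof of the three theorems. The same two lemmas also
cover the two-function condition of \cite{xue21}, whose necessity is
\cite[Corollary~1]{xue}. For its sufficiency we convert it into a
discounted condition, as \cite[Corollary~2]{cao} does for other
certificates.

\begin{corollary}
Let $\X\cup f(\X\times\Theta)\subseteq\Omega\subseteq\R^n$. If
$v:\Omega\to\R$ and a bounded $w:\Omega\to\R$ satisfy
\begin{equation}\label{c4}
\begin{cases}
v(x_0)\ge\epsilon_2,\\
v\le Pv\ \text{ and }\ v\le Pw-w&\text{on }\X\setminus\X_r,\\
v\le1&\text{on }\X_r,\\
v\le0&\text{on }\Omega\setminus\X,
\end{cases}
\end{equation}
then $\Pp(RA_{x_0})\ge\epsilon_2$. Conversely, such $v$ and $w$ exist under
Assumption~\ref{a2}.
\end{corollary}

\begin{proof}
1) Extend $v$ and $w$ by zero to $\R^n$, and subtract a constant from $w$
so that $w\le0$. This preserves \eqref{c4}. The function $v$ is bounded
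above, since $v\le Pw-w$ on $D$ and $v\le1$ off $D$. For $\delta>0$ put
$a:=v+\delta w\le v$. Then $a\le V$ off $D$, while on $D$,
\[
Pa\ge v+\delta(v+w)=(1+\delta)a-\delta^2w\ge(1+\delta)a .
\]
Lemma~\ref{compare} with $\gamma=1/(1+\delta)$ and $b=V$ gives $a\le V$.
Letting $\delta\downarrow0$ gives $V(x_0)\ge v(x_0)\ge\epsilon_2$.

2) Take $v=V_\gamma$ as in the proof of Theorem~\ref{t3}, and
$w=\frac{\gamma}{1-\gamma}v$. On $D$ we have $Pv=v/\gamma\ge v$ and
$Pw-w=v$. The remaining constraints follow from \eqref{c3}.
\end{proof}

\section{Examples}\label{ex}

The proofs above do not depend on these examples. They show that the
hypotheses cannot simply be deleted.

\begin{example}[Sign, exit and margin]\label{e1}
Let $f(x,\theta)=x+(1-|x|)\theta$, with $\theta$ uniform on $\{-1,1\}$, and
let $\X=[-1,1]$, $\X_r=\{1\}$ and $x_0=0$. The set $\X$ is invariant. The
trajectory from $0$ moves to $1$ or $-1$ and stays there, so
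$\Pp(RA_0)=q(0)=1/2$.
\begin{enumerate}
\item The function $v(x)=x\,1_{\X}(x)$ satisfies $v=Pv$ on $\X$, $v(1)=1$
and $v=0$ off $\X$. Yet $v(0)=0<\Pp(RA_0)$. So the sign requirement on $D$
in Remark~\ref{upper} cannot be omitted.
\item The function $v=1_{\X}$ solves \eqref{c2} with $\epsilon_2=1$. So
Theorem~\ref{t2} fails without Assumption~\ref{a1}.
\item A solution of \eqref{c3} has $v(-1)\le\gamma v(-1)$, hence
$v(-1)\le0$ and $v(0)\le\gamma/2$. So the true bound $\epsilon_2=1/2$ has
no certificate of this form, and the inequality in Assumption~\ref{a2} must
be strict.
\end{enumerate}
\end{example}

\begin{example}[Boundedness]
Let $f(x,\theta)=2\theta x$, with $\theta$ uniform on $\{0,1\}$, and let
$\X=(0,\infty)$, $\X_r=(0,1/2]$ and $x_0=1$. The state doubles until it
jumps to $0$, so Assumption~\ref{a1} holds and $\Pp(RA_1)=0$. The unbounded
function $v(x)=x^2\,1_{\X}(x)$ has $Pv=2v$ on $\X$. It solves \eqref{c2},
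and \eqref{c3} with $\gamma=1/2$, for every $\epsilon_2\le1$. So
boundedness cannot be omitted from Theorem~\ref{t2} or Theorem~\ref{t3}.
\end{example}

\section{Conclusion}\label{con}

The three theorems of \cite{xue} follow, under their original hypotheses,
from one first-step identity, one limit in the discount factor and one
comparison. The identity and the limit are already needed for necessity.
Sufficiency adds only the comparison, which applies each barrier inequality
once, and for Theorem~\ref{t2} an affine substitution. Uniqueness of
solutions to the Bellman equations is never used.

\end{document}
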